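# The Price of Recursion in the Gaussian Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian information bottleneck (GIB) gives the best tradeoff between the information a representation holds about the past of a Gaussian signal and the information it provides about the future. Its encoder reads the whole past. We determine how much of this tradeoff survives when the representation must be updated from its own previous value and the newest sample, with both informations averaged over time. Consider stationary Gaussian processes with $d$ coordinates and $k$ nonzero past–future canonical correlations, bounded away from one. We show that the worst-case ratio between the GIB curve and the recursive curve is $\Theta(\min\{d,\log 2k\})$. The lower bound holds against all nonlinear, randomized and time-varying updates. For any given rate, it yields processes on which almost all the information in the GIB representation is predictive, while almost none of the information in any recursive representation is. The upper bound holds at every rate, uses linear filters, and is an absolute constant for scalar processes. Finally, we compute both curves for a bilinear discretization of fractional noise with exponent $0<|\delta|<1/2$. They are straight lines, with slopes $\sin^2\pi\delta$ and $1-\sin(2\pi\delta)/(2\pi\delta)$.

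**Keywords:** Information Bottleneck, Gaussian Processes, Predictive Information, Recursive Filtering, Hankel Operators

## 1. Introduction

A system that predicts a signal must decide what to remember about it. The information bottleneck (Tishby et al., 1999) turns this decision into the variational problem

$$\min_{p(t|x)}\ I(X;T)-\beta I(T;Y),$$

where $X$ is the past, $Y$ is the future and $T$ is the memory. For jointly Gaussian variables the problem was solved by Chechik et al. (2005). The optimal $T$ is a noisy projection onto the leading canonical directions, and the information curve is an explicit function of the spectrum of $\Sigma_{x|y}\Sigma_x^{-1}$. Those authors proposed the solution for sensors with limited resources, and raised the question of its form for self-similar processes. Their curve has since become a benchmark for predictive memory in linear systems, recurrent networks and biological signaling (Creutzig et al., 2009, Dong et al., 2019, Galstyan et al., 2025).

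The GIB solution is a projection of the *whole* past. A device that recomputes it at each step must keep the past somewhere, and $I(X;T)$ does not count that storage. If $T$ is all that the device keeps, then each new $T$ must be computed from the previous one and the newest sample. We ask how far the GIB curve extends to such *recursive* encoders.

There are reasons to expect no loss. Since $Y$ is the entire future, a sample that predicts a distant event is already counted as relevant while it waits in memory. Recursion also costs nothing when the rate is unlimited, or when the signal is first-order Markov.

We show that the loss can nevertheless be almost total. In our example, several sensors receive weak previews of one signal at geometrically spaced lead times. GIB adds the previews together shortly before the signal arrives. A recursive encoder must carry the early previews for a long time, during which they are mostly noise. We prove that no nonlinear coding avoids this cost.

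We then show that the example is the worst possible, up to an absolute constant. A large loss requires both many input coordinates and exponentially many canonical directions. The proof builds a memory greedily from exponentially weighted averages, using estimates for Hankel operators. To our knowledge, neither bound was previously known.

Section 2 defines the problem and Section 3 states the main results. Section 4 reduces the recursive problem to a convex program. Sections 5 and 6 prove the lower and upper bounds, and Section 7 solves a self-similar example. Related work is discussed in Section 8.

## 2. Recursive Gaussian Information Bottleneck

Let $(Z_t)_{t\in\mathbb Z}$ be a centered stationary Gaussian process in $\mathbb R^d$. Observation starts at time 1, and we write

$$X_t=(Z_1,\dots,Z_t),\qquad Y_t=(Z_{t+1},Z_{t+2},\dots).$$

We assume throughout that the process is *nondegenerate*. This means that $\mathrm{Cov}(Z_0)$ is invertible and that, for some $\lambda>0$,

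$$\mathrm{Var}(U\mid Y_0)\ge\lambda\,\mathrm{Var}(U)$$

for every finite linear combination $U$ of coordinates of $Z_0,Z_{-1},\dots$. In other words, the canonical correlations between past and future are bounded away from one. None of our constants depends on $\lambda$.

Let $k$ be the dimension of the span of the predictions $\mathbb E[U\mid Y_0]$. This is the number of nonzero canonical correlations, and hence the number of directions that GIB can use. We allow $1\le k\le\infty$. Logarithms are natural unless a base is shown.

The *GIB curve* is

$$F(R)=\sup\{I(T;Y_t):\ t\ge1,\ \ Y_t-X_t-T,\ \ I(T;X_t)\le R\}.$$

For each $t$, this is the problem solved by Chechik et al. (2005).

A *recursive encoder* is a sequence

$$T_t=f_t(T_{t-1},Z_t,\xi_t),\qquad t\ge1,$$

where $T_0,\xi_1,\xi_2,\dots$ are independent of each other and of $Z$. The maps $f_t$ are arbitrary measurable functions, and the states take values in arbitrary standard Borel spaces. The *rate* and the *relevance* of the encoder are

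$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^nI(T_t;X_t)\qquad\text{and}\qquad\limsup_{n\to\infty}\frac1n\sum_{t=1}^nI(T_t;Y_t).$$

The *recursive curve* $F_{\rm rec}(R)$ is the supremum of the relevance over recursive encoders of rate at most $R$.

## 3. The Price of Recursion

Our first result limits every recursive encoder.

**Theorem 3.1** *For all integers $m,L\ge1$ there is a nondegenerate process with $d=m+1$ and $k=4^{m-1}L$ such that*

$$F(R)\ge\frac R3\quad\text{for }R\le \frac L2,\qquad\qquad F_{\rm rec}(R)\le\frac{3R}{m+3}\quad\text{for all }R.$$

*Moreover, for every $R>0$ and $\varepsilon>0$ there is a nondegenerate process with finite $k$ for which $F(R)\ge(1-\varepsilon)R$ and $F_{\rm rec}(R)\le\varepsilon R$.*

The first critical value of $\beta$ is the inverse slope of the information curve at the origin. For the first process of the theorem it equals 2 in GIB, and it is at least $1+m/3$ under recursion. Thus recursion can delay the first phase transition by an arbitrary factor.

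Our second result gives a matching guarantee.

**Theorem 3.2** *Let $\Lambda=\min\{11d,\ 10+8\log k\}$. For every nondegenerate process and all $R,x>0$,*

$$F_{\rm rec}\big((1+2\Lambda)x^2R\big)\ \ge\ (1-e^{-x})^2F(R).\tag{1}$$

*In particular, $F_{\rm rec}(R)\ge F(R)/(3\Lambda)$. Linear updates with Gaussian noise and time-varying coefficients suffice for both bounds.*

By (1), a fraction $1-\varepsilon$ of the GIB relevance can be kept by increasing the rate by a factor $O(\Lambda\log^2(2/\varepsilon))$. Together, the two theorems determine the worst case at equal rates.

**Corollary 3.3** *Let $\Pi(d,k)$ be the supremum of $F(R)/F_{\rm rec}(R)$ over $R>0$ and over nondegenerate processes in $\mathbb R^d$ with between 1 and $k$ nonzero canonical correlations. Then*

$$\tfrac19\min\{d+2,\ 3+\log_4k\}\ \le\ \Pi(d,k)\ \le\ \min\{33d,\ 30+24\log k\}.$$

**Proof:** The upper bound is Theorem 3.2. For $d\ge2$, apply Theorem 3.1 with $L=1$ and $m=\min\{d-1,\,1+\lfloor\log_4k\rfloor\}$, filling any unused coordinates with independent white noise. For $d=1$, use $F\ge F_{\rm rec}$, which follows from Proposition 4.2 below. □

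## 4. Deriving the Recursive Information Curve

### 4.1 Whitening given the future

We first choose coordinates in which $\Sigma_{x|y}$ is the identity and the passage of time is a shift. Define the backward innovations

$$E_t=\mathrm{Cov}(Z_t\mid Y_t)^{-1/2}\,\big(Z_t-\mathbb E[Z_t\mid Y_t]\big).$$

The vectors $E_t,E_{t-1},\dots$ are independent standard Gaussians, and are independent of $Y_t$.

By nondegeneracy, the closed linear span of $Y_{s-1}$ is the direct sum of the span of $Z_s$ and the closed span of $Y_s$. Applying this repeatedly and using stationarity, we obtain unique $d\times d$ matrices $a_0,a_1,\dots$, with $a_0$ invertible, such that

$$W^t_j:=\sum_{i=0}^ja_iZ_{t-j+i}=E_{t-j}+(\text{a linear function of }Y_t),\qquad j\ge0.$$

The first $t$ blocks of $W^t=(W^t_0,W^t_1,\dots)$ are an invertible linear function of $X_t$.

Let $\mathcal H$ be the space of square-summable sequences $(f_0,f_1,\dots)$ in $\mathbb R^d$. Let $P_t$ be the projection onto its first $t$ blocks, and let $S(f_0,f_1,\dots)=(0,f_0,f_1,\dots)$. With $a=(a_0;a_1;\dots)$ we have, block by block,

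$$W^{t+1}=SW^t+aZ_{t+1}.\tag{2}$$

The covariance of $W^t$ given $Y_t$ is $I$. Its unconditional covariance $\Sigma$ does not depend on $t$, and satisfies $I\preceq\Sigma\preceq\lambda^{-1}I$. Hence $\langle f,W^t\rangle$ is defined in mean square for every $f\in\mathcal H$. We set

$$Q=\Sigma-I,\qquad C=I-\Sigma^{-1}.$$

Both operators have rank $k$. The operator $C$ is $I-\Sigma_{x|y}\Sigma_x^{-1}$ in the new coordinates, so its spectrum consists of the squared canonical correlations.

### 4.2 A convex program

Call an operator $K\succeq0$ *admissible* if it has finite trace and $\|K\|<1$. Define

$$r(K)=\tfrac12\log\det(I+QK),\qquad c(K)=-\tfrac12\log\det(I-K).$$

The function $r$ is concave and $c$ is convex. Both are monotone and vanish at zero, and

$$r(K)\le\tfrac12\mathrm{tr}(QK),\qquad c(K)\ge\tfrac12\mathrm{tr}\,K.\tag{3}$$

In terms of $J=K(I-K)^{-1}$,

$$c(K)=\tfrac12\log\det(I+J),\qquad r(K)+c(K)=\tfrac12\log\det(I+\Sigma J).\tag{4}$$

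The following lemma treats a single time. It is a known argument from Gaussian source coding (Ekrem and Ulukus, 2014, Estella Aguerri and Zaidi, 2021), and Appendix A includes a proof.

**Lemma 4.1** *Let $W$ be a finite-dimensional vector, jointly Gaussian with $Y$, with $\mathrm{Cov}(W\mid Y)=I$ and $\mathrm{Cov}(W)=I+Q$. Suppose that $Y-W-T$ and $I(T;W)<\infty$. Then $K=I-\mathbb E\,\mathrm{Cov}(W\mid T,Y)$ is admissible, and*

$$I(T;Y)\le r(K),\qquad I(T;W\mid Y)\ge c(K).$$

*Every admissible $K$ is attained, with equality in both bounds, by $T=J^{1/2}W+\xi$, where $\xi$ is independent standard Gaussian noise.*

Call an admissible $K$ *recursive* if

$$S(I-K)S^{\mathsf T}\preceq I-K.\tag{5}$$

This constraint is convex and holds at $K=0$. It says that $(I-K)^{-1/2}S(I-K)^{1/2}$ is a contraction. Since $(I-K)^{-1}=I+J$ and $S^{\mathsf T}S=I$, it is equivalent to

$$S^{\mathsf T}JS\preceq J.\tag{6}$$

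**Proposition 4.2** *$F(R)$ is the supremum of $r(K)$ over admissible $K$ with $r(K)+c(K)\le R$. $F_{\rm rec}(R)$ is the same supremum over recursive $K$, and it is approached by linear Gaussian updates.*

**Proof:** We repeatedly use *shrinking*. If $r(K)\ge b\ge0$, then replacing $K$ by a suitable $\theta K$, with $0\le\theta\le1$, makes $r$ equal to $b$. This preserves (5) and does not increase $c$. Taking convex combinations and then shrinking shows that both suprema are concave in $R$. They lie between $0$ and $R$, so they are continuous.

*Converse.* We have $I(T;X_t)=I(T;Y_t)+I(T;X_t\mid Y_t)$. The upper bound on $F$ therefore follows from Lemma 4.1 and shrinking.

For a recursive encoder of finite rate, put $K_t=I-\mathbb E\,\mathrm{Cov}(W^t\mid T_t,Y_t)$. The innovations $E_s$ with $s\le0$ are independent of $(Z_1,Z_2,\dots)$ and of the encoder's randomness. Hence $K_t$ is supported on the first $t$ blocks, and $K_0=0$.

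The pair $(T_{t+1},Y_{t+1})$ is a function of $(T_t,\xi_{t+1},Y_t)$, and $Y_t$ contains $Z_{t+1}$. Further conditioning reduces the expected covariance, so (2) gives

$$I-K_{t+1}\ \succeq\ \mathbb E\,\mathrm{Cov}(W^{t+1}\mid T_t,\xi_{t+1},Y_t)\ =\ S(I-K_t)S^{\mathsf T}.$$

Average this over $0\le t<n$. Since $K_0=0\preceq K_n$, the mean $\bar K=\frac1n\sum_{t=1}^nK_t$ satisfies (5). By Lemma 4.1 and Jensen's inequality,

$$r(\bar K)\ge\frac1n\sum_{t=1}^nI(T_t;Y_t),\qquad c(\bar K)\le\frac1n\sum_{t=1}^nI(T_t;X_t\mid Y_t).$$

Shrinking proves the bound for every horizon $n$, and continuity passes it to the limit.

*Achievability.* Given an admissible $K$, let $J_t=P_tJP_t$ and $G_t=J_t^{1/2}$. Then $J_t\to J$ in trace norm. By (4), the encoders

$$T_t=G_tW^t+(\text{standard Gaussian noise independent of }Z)\tag{7}$$

satisfy $I(T_t;Y_t)\to r(K)$ and $I(T_t;X_t)\to r(K)+c(K)$. With continuity, this proves the claim for $F$.

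Suppose $K$ is recursive. Since $P_{t+1}S=SP_t$, condition (6) gives $S^{\mathsf T}J_{t+1}S\preceq J_t$. Hence $G_{t+1}S=B_tG_t$ for a finite matrix $B_t$ with $\|B_t\|\le1$. Define

$$T_{t+1}=B_tT_t+G_{t+1}aZ_{t+1}+\xi_{t+1},\qquad \xi_{t+1}\sim N(0,I-B_tB_t^{\mathsf T}).$$

By (2) and induction, this recursive encoder has the form (7). □

### 4.3 A linear bound

For $g\in\mathcal H$ with $\sum_j(j+1)|g_j|^2<\infty$, let

$$K_g=\sum_{p\ge0}(S^{\mathsf T})^pgg^{\mathsf T}S^p,\qquad\text{so that}\qquad\mathrm{tr}\,K_g=\sum_{j\ge0}(j+1)|g_j|^2.$$

GIB charges only for the direction $g$. The operator $K_g$ also includes the partial sums that are held in memory while this projection is being accumulated.

**Lemma 4.3** *If $\mathrm{tr}(QK_g)\le q\,\mathrm{tr}\,K_g$ for all such $g$, then $F_{\rm rec}(R)\le qR/(1+q)$.*

**Proof:** Let $K$ be recursive. Multiplying (5) by $S^{\mathsf T}$ on the left and $S$ on the right gives $K-S^{\mathsf T}KS\succeq0$. Write this difference as $\sum_ig^{(i)}g^{(i)\mathsf T}$. Since $\mathrm{tr}((S^{\mathsf T})^pKS^p)\to0$, telescoping gives $K=\sum_iK_{g^{(i)}}$. Now (3) yields $r(K)\le q\,c(K)$, and Proposition 4.2 completes the proof. □

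## 5. Deriving the Lower Bound

Let $L_j=4^{j-1}L$ for $1\le j\le m$, and let $\sigma>0$. Take independent standard Gaussians $V_t$ and $\eta_t^{(j)}$, and define

$$Z_t=\big(V_t,\ \ \sigma V_{t+L_1}+\eta_t^{(1)},\ \dots,\ \sigma V_{t+L_m}+\eta_t^{(m)}\big).$$

Sensor $j$ thus sees a noisy preview of $V$, with lead time $L_j$.

The future $Y_t$ is equivalent to $(V_s,\eta_s)_{s>t}$, so $E_t=(V_t,\eta_t)$. The $V$-coordinate of $W^t$ at lag $p$ is $V_{t-p}$. The coordinate for sensor $j$ at lag $p$ is

$$\eta^{(j)}_{t-p}+\sigma V_{t+L_j-p}\,\mathbf 1\{p<L_j\}.$$

Writing $\mathbf e_{j,p}$ for the corresponding basis vector of $\mathcal H$, we obtain

$$Q=\sigma^2\sum_{i=1}^{L_m}u_iu_i^{\mathsf T},\qquad u_i=\sum_{j:\,L_j\ge i}\mathbf e_{j,L_j-i}.$$

The vectors $u_i$ have disjoint supports, and $|u_i|^2=m$ for $i\le L$. Hence $\|Q\|=m\sigma^2$, the process is nondegenerate, and $k=L_m$.

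The next lemma shows that under recursion the factor $m$ in $\|Q\|$ is replaced by at most 3.

**Lemma 5.1** *For this process, $\mathrm{tr}(QK_g)\le3\sigma^2\,\mathrm{tr}\,K_g$ for all $g$.*

**Proof:** We have

$$\sigma^{-2}\,\mathrm{tr}(QK_g)=\sum_{i\ge1}\sum_{p\ge0}\Big(\sum_{j:\,L_j\ge i}g_{j,L_j+p-i}\Big)^2.$$

Group the terms according to $s=p-i\in\mathbb Z$. For fixed $s$, put $y_j=g_{j,L_j+s}$, with $y_j=0$ if the lag is negative. The index $i$ ranges over $i>h$, where $h=\max\{0,-s-1\}$. Exactly $n_j=(L_j-h)_+$ of these indices satisfy $i\le L_j$. The group therefore contributes

$$\sum_{j,j'}y_jy_{j'}\min\{n_j,n_{j'}\}.$$

Since $L_{j+1}=4L_j$ and $h\ge0$, we have $n_j\le n_{j+1}/4$. It follows that

$$\min\{n_j,n_{j'}\}\le2^{-|j-j'|}\sqrt{n_jn_{j'}}.$$

The symmetric matrix $(2^{-|j-j'|})$ has row sums at most 3, so the contribution is at most $3\sum_jn_jy_j^2$. Finally, $n_j\le(L_j+s+1)_+$. Summing over $s$ gives at most $3\sum_{j,p}(p+1)g_{j,p}^2\le3\,\mathrm{tr}\,K_g$. □

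**Proof of Theorem 3.1:** Lemmas 4.3 and 5.1 give

$$F_{\rm rec}(R)\le\frac{3\sigma^2}{1+3\sigma^2}\,R.\tag{8}$$

For the GIB curve, let $K$ be $\theta$ times the projection onto the span of $u_1,\dots,u_L$. Then

$$r(K)=\tfrac L2\log(1+m\sigma^2\theta),\qquad c(K)=-\tfrac L2\log(1-\theta).\tag{9}$$

Take $\sigma^2=1/m$, so that the bound (8) is $3R/(m+3)$. For $\theta\le1/2$ we have $(1+\theta)^2(1-\theta)\ge1$, that is, $c\le2r$. As $\theta$ runs from $0$ to $1/2$, the rate $r+c$ runs from $0$ to $\frac L2\log3>L/2$. Hence $F(R)\ge R/3$ for $R\le L/2$.

For the second claim take $\sigma^2=m^{-1/2}$, so that $F_{\rm rec}(R)\le3R/\sqrt m$ for every $L$. In (9), fix $r+c=R$ and let $L\to\infty$. Then $\theta\to0$ and $r\to R\sqrt m/(1+\sqrt m)$. Choosing first $m$ and then $L$ large completes the proof. □

## 6. A Greedy Algorithm and the Upper Bound

We now construct a good recursive encoder for an arbitrary nondegenerate process. We fix a time and omit it from the notation.

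Call a finite-dimensional subspace $M\subset\mathcal H$ a *filter* if $S^{\mathsf T}M\subset M$. Let $P_M$ be the projection onto $M$, and let $W_M$ be the coordinates of $W$ in an orthonormal basis of $M$. Write

$$\iota(M)=I(W_M;Y)=\tfrac12\log\det(I+QP_M).$$

The complement $N=M^\perp$ of a filter satisfies $SN\subset N$, so $SP_NS^{\mathsf T}\preceq P_N$. Therefore $\theta P_M$ is recursive for $0\le\theta<1$.

The leading GIB direction need not lie in any small filter. The following lemma, proved in Appendix B, supplies a substitute, which is a damped sinusoid.

**Lemma 6.1** *Let $C\succeq0$ be any bounded operator on $\mathcal H$ of rank at most $k$, with $S^{\mathsf T}CS\preceq C$. Some filter of dimension at most two contains a unit vector $f$ with $\langle Cf,f\rangle\ge\|C\|/\Lambda$.*

The operator $C=I-\Sigma^{-1}$ satisfies this hypothesis. To see this, write

$$\langle\Sigma^{-1}x,x\rangle=\sup_f\ \big[\,2\langle f,x\rangle-\mathrm{Var}\langle f,W\rangle\,\big],$$

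where $f$ is finitely supported. Since $a_0$ is invertible, for each such $f$ there is a finitely supported $f'$ with $S^{\mathsf T}f'=f$ and $a^{\mathsf T}f'=0$. Then $\langle f',Sx\rangle=\langle f,x\rangle$, and (2) gives $\langle f',W^{t+1}\rangle=\langle f,W^t\rangle$. Hence $S^{\mathsf T}\Sigma^{-1}S\succeq\Sigma^{-1}$, as required.

The hypothesis also survives conditioning on a filter, so Lemma 6.1 can be applied repeatedly.

**Lemma 6.2** *Let $T$ be a linear Gaussian encoder of a finite window, with rate at most $R$ and $I(T;Y)=I_0$. Every filter $M$ is contained in a filter $M^+$ with*

$$\dim M^+\le\dim M+2,\qquad \iota(M^+)-\iota(M)\ge\frac{I_0-\iota(M)}{2\Lambda R}.$$

**Proof:** Let $N=M^\perp$, let $C_N=P_NC|_N$, and put $\rho=\|C_N\|<1$. By the Schur complement formula, the components of $W$ in $N$ have covariance $(I-C_N)^{-1}$ given $W_M$. Given $(W_M,Y)$, their covariance is $I$.

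We first show that $\rho$ is large whenever much relevance is missing. Choose a finite-dimensional $M'\subset N$ such that $M\oplus M'$ contains all directions in the window of $T$. Apply Lemma 4.1 and (3) to $W_{M'}$, conditionally on $W_M$. This gives

$$I(T;Y\mid W_M)\le\frac{\rho}{1-\rho}\,I(T;W_{M'}\mid Y,W_M).$$

By the chain rule, $I(T;Y\mid W_M)\le\rho\,I(T;W_{M'}\mid W_M)\le\rho R$. Hence

$$I_0\le I(T,W_M;Y)\le\iota(M)+\rho R.\tag{10}$$

We next find a step that gains $\rho/(2\Lambda)$. The restriction $S|_N$ is an isometry, and $\bigcap_pS^pN=\{0\}$. Since $SN$ has codimension $d+\dim M$ in $\mathcal H$, the space $N\ominus SN$ has dimension $d$. The Wold decomposition

$$N=\bigoplus_{p\ge0}S^p(N\ominus SN)$$

therefore identifies $(N,S|_N)$ with $(\mathcal H,S)$. The operator $C_N$ has rank at most $k$, and $\langle C_NSx,Sx\rangle\le\langle C_Nx,x\rangle$ for $x\in N$.

Lemma 6.1 now gives a subspace $M''\subset N$ of dimension at most two that is invariant under $P_NS^{\mathsf T}$. It contains a unit vector $f$ with $\langle C_Nf,f\rangle\ge\rho/\Lambda$. Then $M^+=M\oplus M''$ is a filter, and

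$$\begin{aligned}\iota(M^+)-\iota(M)&\ge I(\langle f,W\rangle;Y\mid W_M)=\tfrac12\log\langle(I-C_N)^{-1}f,f\rangle\\&\ge-\tfrac12\log\big(1-\langle C_Nf,f\rangle\big)\ge\frac{\rho}{2\Lambda}.\end{aligned}$$

Combining this with (10) proves the lemma. □

**Proof of Theorem 3.2:** Fix $T$ as in Lemma 6.2. Starting from $M_0=\{0\}$, the lemma produces increasing filters $M_n$ with $\dim M_n\le2n$. Let $\phi$ be the piecewise linear function with $\phi(n)=\iota(M_n)$. It is nondecreasing, so $\phi'\ge(I_0-\phi)/(2\Lambda R)$ between the integers. Therefore

$$\phi(s)\ge I_0\big(1-e^{-s/(2\Lambda R)}\big),\qquad s\ge0.$$

Take $s=2\Lambda Rx$, and write $s=n+\alpha$ with $n$ an integer and $0\le\alpha<1$. Set $\theta=1-e^{-x}$ and

$$K=\theta\big((1-\alpha)P_{M_n}+\alpha P_{M_{n+1}}\big).$$

This $K$ is recursive. By convexity of $c$ and concavity of $r$,

$$c(K)\le sx=2\Lambda x^2R,\qquad r(K)\ge\theta\phi(s)\ge(1-e^{-x})^2I_0.$$

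Shrink $K$ until $r(K)=(1-e^{-x})^2I_0$, which is at most $x^2R$. The total rate is then at most $(1+2\Lambda)x^2R$. Applying Proposition 4.2 and letting $I_0$ tend to $F(R)$ proves (1).

Finally take $x=(1+2\Lambda)^{-1/2}$. Since $\Lambda\ge10$, we have

$$(1-e^{-x})^2\ge x^2(1-x/2)^2\ge\frac{0.79}{2.1\,\Lambda}\ge\frac1{3\Lambda}.\qquad\square$$

## 7. The Information Curves of a Self-Similar Process

Fractional noise in continuous time has the power-law spectrum $|\Omega|^{-2\delta}$. We discretize it by the bilinear substitution $\Omega=\tan(\omega/2)$. This keeps the power law at low frequencies and preserves a dilation symmetry, which makes both curves computable.

**Theorem 7.1** *Let $0<|\delta|<1/2$. The scalar Gaussian process with spectral density $|\tan(\omega/2)|^{-2\delta}$ is nondegenerate, and for all $R>0$,*

$$F(R)=R\sin^2\pi\delta,\qquad F_{\rm rec}(R)=R\Big(1-\frac{\sin2\pi\delta}{2\pi\delta}\Big).$$

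The proof is given in Appendix C.

Here the spectrum of $C$ is continuous, and each curve has a single critical value of $\beta$. There are no diminishing returns, because additional rate can always be spent on a new scale. At $\delta=1/4$ the two slopes are $1/2$ and $1-2/\pi$. As $\delta\to0$ their ratio tends to $3/2$, so recursion has a real cost even for scalar signals.

## 8. Relation To Other Works

### 8.1 Past–future bottlenecks

Creutzig et al. (2009) applied GIB to the past inputs and future outputs of a linear system, and connected it with model reduction. Amir et al. (2015) constructed reduced-order realizations and reported that they lie near the information curve. Chung and Tiomkin (2026) continue this line of work. The question studied here is a worst-case comparison, in which the entire state is charged for its information and every recursive update is allowed.

A recursive form of the bottleneck, with self-consistent equations for the update, was proposed by Still (2014). Dikshtein et al. (2022) solved a different problem for Gaussian processes, in which one process is compressed to preserve information per unit time about another.

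### 8.2 Sequential rate distortion

Proposition 4.2 resembles the determinant maximization of Tanaka et al. (2017) for sequential rate distortion. Their decoder has unlimited memory and pays to acquire information, so the new error covariance is bounded *above* by the propagated old one. Our encoder observes for free and pays to retain information, and (5) is the reverse inequality.

### 8.3 Hankel operators

The link between past–future correlations and Hankel operators is classical, as is the spectral calculation behind the first formula of Theorem 7.1 (see Peller, 2003). Lemma 5.1 is a relative of Paley's inequality for lacunary series.

The dimension bound in Lemma 6.1 follows from the reproducing kernel theorem of Bonsall (1984), in the form given by Treil (2012). For the rank bound we combine a bilinear estimate like Treil's with an inequality of Kulikov (2022). Only the operator is tested on kernels in that lemma, and its adjoint is not. Theorem 3.1 shows that the order $\min\{d,\log2k\}$ is optimal for this one-sided test.

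Greedy selection of reproducing kernels appears in adaptive Fourier decomposition (Qian and Wang, 2011). The exponential estimate in Section 6 follows the pattern of Nemhauser et al. (1978).

## 9. Discussion

A recurrent system that falls far below the GIB curve need not be poorly trained or poorly adapted. On the signals of Section 5, every system whose whole memory is $T_t$ falls far below it. Proposition 4.2 gives the appropriate benchmark, which is the GIB problem with one additional linear matrix inequality. Theorem 3.2 bounds how much of an observed gap can be attributed to recursion.

Our results measure memory by mutual information averaged over time, and they do not construct finite-state memories. Two quantitative questions remain open. For scalar processes we have shown that $3/2\le\Pi(1,\infty)\le33$, and we do not know the exact value. We also do not know whether increasing the rate by a factor $O(\Lambda)$ always recovers all of $F(R)$, since (1) recovers only a prescribed fraction.

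## Appendix A. Proof of Lemma 4.1

We may assume that the variables are centered. Write $W=DU+E$, where $U$ is a standard Gaussian function of $Y$, $DD^{\mathsf T}=Q$, and $E$ is a standard Gaussian independent of $Y$. Then $Y-U-(W,T)$ is a Markov chain. Hence $I(T;Y)=I(T;U)$ and $K=\mathrm{Cov}(\mathbb E[E\mid T,U])$.

The maximum entropy property of the Gaussian and the concavity of $\log\det$ give

$$I(T;W\mid Y)=h(E)-h(E\mid T,Y)\ge-\tfrac12\log\det(I-K).$$

The left side is finite, so $\|K\|<1$.

The Gaussian density $p(u\mid w)$ has score $-u+D^{\mathsf T}(w-Du)$. The density of $U$ given $T$ is a mixture of these densities, so its score is $-U+D^{\mathsf T}\mathbb E[E\mid T,U]$. Since $\mathbb E[UE^{\mathsf T}]=0$, its Fisher information matrix, averaged over $T$, is $I+D^{\mathsf T}KD$.

Stam's inequality states that a density with Fisher matrix $\mathcal I$ has entropy at least $\frac12\log\det(2\pi e\,\mathcal I^{-1})$ (see Dembo et al., 1991). Applying it conditionally on $T$ and using Jensen's inequality,

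$$I(T;U)\le\tfrac12\log\det(I+D^{\mathsf T}KD)=r(K).$$

For $T=J^{1/2}W+\xi$, we have $\mathrm{Cov}(W\mid T,Y)=(I+J)^{-1}=I-K$. The quantities $I(T;W\mid Y)$ and $I(T;W)$ are then the two expressions in (4). □

## Appendix B. Proof of Lemma 6.1

We work in complex spaces, with inner products linear in the first argument. For $|z|<1$ and a unit vector $v$, define the unit vector

$$\kappa_{z,v}=\sqrt{1-|z|^2}\,(v,zv,z^2v,\dots).$$

Let $dA$ be area measure on the unit disk, normalized to total mass one, and let $d\nu=(1-|z|^2)^{-2}dA$. We use two published results.

**Fact 1** (Treil, 2012, Theorem 1.1). *Let $H=(h_{p+j})_{p,j\ge0}$ be a Hankel matrix with entries in a separable Hilbert space, acting on scalar sequences. Then $\|H\|^2\le4e\sup_{|z|<1}\|H\kappa_{z,1}\|^2$.*

**Fact 2** (Kulikov, 2022). *If $f(z)=\sum_jf_jz^j$ is scalar and $\sum_j|f_j|^2=1$, then for $0<t\le1$,*

$$\nu\{z:(1-|z|^2)|f(z)|^2>t\}\le1/t-1.$$

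Assume that $C\ne0$, and let $\gamma=\sup_{z,v}\langle C\kappa_{z,v},\kappa_{z,v}\rangle$. We will prove

$$\|C\|\le\gamma\,\min\{4ed,\ 9.7+8\log k\}.\tag{11}$$

This suffices. The minimum is strictly less than $\Lambda$, so some $\kappa=\kappa_{z,v}$ satisfies $\langle C\kappa,\kappa\rangle\ge\|C\|/\Lambda$. Since $S^{\mathsf T}\kappa=z\kappa$, the real and imaginary parts of $\kappa$ span a filter. Since $C$ is real, one of these parts, after normalization, is the required $f$.

**Reduction to a Hankel operator.** For $0<\rho<1$, let $D_\rho$ multiply block $j$ by $\rho^j$, and put $C_\rho=D_\rho CD_\rho$. Then $S^{\mathsf T}C_\rho S\preceq\rho^2C_\rho$. The vector $D_\rho\kappa_{z,v}$ is a multiple of $\kappa_{\rho z,v}$ of norm at most one. Passing to $C_\rho$ therefore increases neither $\gamma$ nor the rank. Also $C_\rho\to C$ strongly as $\rho\to1$. It is thus enough to prove (11) when $(S^{\mathsf T})^pCS^p\to0$.

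In that case, let $h_j$ be the restriction of $(C-S^{\mathsf T}CS)^{1/2}$ to block $j$. Define $(Hf)_p=\sum_jh_{p+j}f_j$. Telescoping gives $H^*H=C$, so $\|H\kappa_{z,v}\|^2\le\gamma$.

**The dimension bound.** By Fact 1, the restriction of $H$ to each of the $d$ input coordinates has squared norm at most $4e\gamma$. The Cauchy–Schwarz inequality gives $\|C\|\le4ed\gamma$. In particular, $\gamma>0$.

**The rank bound.** Suppose $k<\infty$. Put

$$\psi(z)=\sum_{s\ge0}(s+1)h_sz^s,\qquad w(z)=(1-|z|^2)^2\|\psi(z)\|^2.$$

For unit vectors $v,v'$ we have $\langle H\kappa_{z,v},\kappa_{\bar z,v'}\rangle=(1-|z|^2)\langle\psi(z)v,v'\rangle$. Hence $w\le\gamma$. Moreover,

$$\int w\,d\nu\le\int\|\psi\|_{\rm HS}^2\,dA=\sum_s(s+1)\|h_s\|_{\rm HS}^2=\mathrm{tr}\,C.$$

For a scalar $f$ of unit norm, the function $(1-|z|^2)|f(z)|^2$ is at most one. Integrating $w\,d\nu$ over its level sets and using Fact 2,

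$$\int\|\psi(z)\|^2|f(z)|^2(1-|z|^2)\,dA\ \le\int_0^1\min\{\gamma(1/t-1),\ \mathrm{tr}\,C\}\,dt\ =\ B,\tag{12}$$

where $B=\gamma\log(1+\mathrm{tr}\,C/\gamma)$. Summing over coordinates gives the bound $B\|f\|^2$ for vector-valued $f$. The same bound holds with $f(\bar z)$ in place of $f(z)$.

Now let $f,g$ be finitely supported sequences, identified with polynomials, and write $\tilde f=(zf)'$ and $\tilde g=(zg)'$. We have

$$\int|z|^{2s}(1-|z|^2)\,dA=\frac1{(s+1)(s+2)}.$$

Comparing coefficients therefore gives

$$\langle Hf,g\rangle=\int\Big[\langle\psi(z)f(\bar z),\tilde g(z)\rangle+\langle\psi(z)\tilde f(\bar z),g(z)\rangle\Big](1-|z|^2)\,dA.$$

The same moment formula gives $\int|\tilde f|^2(1-|z|^2)\,dA\le\|f\|^2$, and likewise for $g$. By Cauchy–Schwarz and (12), each of the two terms is at most $\sqrt B\,\|f\|\|g\|$ in absolute value. Thus $\|C\|\le4B$.

Put $y=\|C\|/\gamma$. Since $\mathrm{tr}\,C\le k\|C\|$,

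$$y\le4\log(1+ky)\le4\log k+4\log(1+y)\le4\log k+\frac y2+4.82.$$

The last step uses the tangent to $4\log(1+y)$ at $y=7$. Hence $y\le9.7+8\log k$, which proves (11). □

## Appendix C. Proof of Theorem 7.1

**The covariance operator.** Let $H^2$ be the Hardy space on the circle $\zeta=e^{i\omega}$. The function $h(\zeta)=((1+\zeta)/(1-\zeta))^\delta$ is outer in $H^2$, and $|h|^2$ is the spectral density. Represent $Z_{-j}$ isometrically by $\zeta^j\bar h\in L^2$. The future $Y_0$ then spans $L^2\ominus H^2$, and $E_{-j}$ corresponds to $\zeta^j$. The past spans $uH^2$, where

$$u=\bar h/h=\cos\pi\delta-i\sin\pi\delta\ \mathrm{sgn}\,\omega.$$

Let $\mathcal T_u$ and $\mathcal T_{\rm sgn}$ be the compressions to $H^2$ of multiplication by $u$ and by $\mathrm{sgn}\,\omega$. The second operator is self-adjoint, so

$$\mathcal T_u^*\mathcal T_u=\mathcal T_u\mathcal T_u^*=\cos^2\pi\delta\,I+\sin^2\pi\delta\ \mathcal T_{\rm sgn}^2.$$

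A variable $up$ in the past has variance $\|p\|^2$ and conditional variance $\|\mathcal T_up\|^2$. This proves nondegeneracy. The variable $\langle f,W\rangle$ corresponds to $u\mathcal T_u^{-1}f$, so $\Sigma^{-1}=\mathcal T_u\mathcal T_u^*$. Computing the Fourier coefficients of $\mathrm{sgn}\,\omega$, we obtain

$$C=\sin^2\pi\delta\,(I-\mathcal T_{\rm sgn}^2)=\sin^2\pi\delta\ H_0^2,\qquad (H_0)_{pj}=\frac{1+(-1)^{p+j}}{\pi(p+j+1)}.$$

Identify $\mathcal H$ with $L^2(0,\infty)$ through the orthonormal Laguerre functions. We use two standard properties of this identification (Peller, 2003).

1. Hilbert–Schmidt Hankel matrices $(g_{p+j})$ correspond exactly to integral operators with kernels $b(t+t')$, where $\int_0^\infty t\,b(t)^2dt<\infty$.
2. $H_0$ corresponds to the kernel $1/(\pi(t+t'))$. The unitary Mellin transform $f\mapsto(2\pi)^{-1/2}\int f(t)t^{-1/2-is}dt$ turns it into multiplication by $\mathrm{sech}\,\pi s$.

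With $x=\tanh\pi s$, the operator $\Sigma$ is therefore multiplication by

$$\varphi(x)=\frac1{\cos^2\pi\delta+x^2\sin^2\pi\delta}.$$

**The GIB curve.** By (3), $r\le\|Q\|c$, so $F(R)\le\|C\|R=R\sin^2\pi\delta$. For each $q<\|Q\|$, the spectral subspace on which $Q\succeq qI$ is infinite-dimensional. Let $K$ be $\theta$ times the projection onto an $n$-dimensional subspace of it, with $\theta$ chosen so that $r+c=R$. As $n\to\infty$ we have $\theta\to0$ and $\liminf r\ge qR/(1+q)$. Letting $q\to\|Q\|$ proves the first formula.

**The recursive curve: converse.** The operator $K_g$ is the square of the Hankel matrix $(g_{p+j})$. Let $b(t+t')$ be the corresponding kernel. By density, we may assume that $b$ is smooth with compact support in $(0,\infty)$.

Write $\hat b(\tau)=\int b(v)v^{-i\tau}dv$. By the beta integral, the Mellin transform of the kernel in both variables is

$$\frac{\Gamma(\frac12-is)\,\Gamma(\frac12-is')}{2\pi\,\Gamma(1-i\tau)}\ \hat b(\tau),\qquad\tau=s+s'.$$

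Its squared modulus has total integral $\mathrm{tr}\,K_g$, and its integral against $\varphi(\tanh\pi s)$ is $\mathrm{tr}(\Sigma K_g)$. We use the identities

$$|\Gamma(\tfrac12-is)|^2=\frac{\pi}{\cosh\pi s},\qquad|\Gamma(1-i\tau)|^2=\frac{\pi\tau}{\sinh\pi\tau},\qquad\int\frac{ds}{\cosh\pi s\,\cosh\pi(\tau-s)}=\frac{2\tau}{\sinh\pi\tau}.$$

They show that the marginal weight of $\tau$ is $|\hat b(\tau)|^2/(2\pi)$. For fixed $\tau$, put $y=\tanh\pi\tau$. The weight $\mathrm{sech}\,\pi s\ \mathrm{sech}\,\pi(\tau-s)\,ds$ is then proportional to $dx/(1-xy)$ on $(-1,1)$. Since $\varphi$ is even,

$$\frac{\mathrm{tr}(\Sigma K_g)}{\mathrm{tr}\,K_g}=\frac{\int|\hat b(\tau)|^2\,\Phi(\tau)\,d\tau}{\int|\hat b(\tau)|^2\,d\tau},\qquad\Phi(\tau)=\frac{\int_0^1\varphi(x)(1-x^2y^2)^{-1}dx}{\int_0^1(1-x^2y^2)^{-1}dx}.\tag{13}$$

On $[0,1]$, the function $\varphi$ decreases and the weight $(1-x^2y^2)^{-1}$ is nondecreasing. Chebyshev's integral inequality gives

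$$\Phi(\tau)\le\Phi(0)=\int_0^1\varphi(x)\,dx=\frac{2\pi\delta}{\sin2\pi\delta}.$$

Lemma 4.3, with $q=\Phi(0)-1$, yields $F_{\rm rec}(R)\le R(1-1/\Phi(0))$.

**The recursive curve: achievability.** Take $b(v)=v^{-1}\chi(\varepsilon\log v)$, where $\chi$ is a fixed nonzero real smooth function of compact support. As $\varepsilon\to0$, the normalized weight $|\hat b|^2$ concentrates at $\tau=0$. Since $\Phi$ is bounded and continuous, the ratio (13) tends to $\Phi(0)$.

Fix one such $b$, and let $g$ be the corresponding sequence. The unitary dilations of $L^2(0,\infty)$ commute with $\Sigma$, and they conjugate the kernel $b(t+t')$ to $\rho\,b(\rho(t+t'))$. They therefore conjugate $K_g$ to operators $K^{(\rho)}$ of the same form, which satisfy $S^{\mathsf T}K^{(\rho)}S\preceq K^{(\rho)}$. Dilations tend weakly to zero as $\rho\to\infty$, so $\mathrm{tr}(K^{(\rho)}K^{(\rho')})\to0$ as $\rho/\rho'\to\infty$.

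Set

$$J_n=\frac{2R}{\mathrm{tr}(\Sigma K_g)}\cdot\frac1n\sum_{i=1}^nK^{(\rho_i)},$$

with the scales $\rho_i$ so widely separated that $\mathrm{tr}\,J_n^2\to0$. Each $J_n$ satisfies (6), and $\frac12\mathrm{tr}(\Sigma J_n)=R$. We now use (4) and the bounds $v-v^2/2\le\log(1+v)\le v$ for $v\ge0$. The rate $r+c$ is at most $R$ and tends to $R$, while

$$c\to R\,\frac{\mathrm{tr}\,K_g}{\mathrm{tr}(\Sigma K_g)}.$$

Applying Proposition 4.2 and then letting $\varepsilon\to0$ gives $F_{\rm rec}(R)\ge R(1-1/\Phi(0))$. □
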